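\documentclass[10pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[UKenglish]{babel}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{eg}{Example}

\newcommand{\pair}[1]{\left({#1}\right)}
\newcommand{\ang}[1]{\left\langle{#1}\right\rangle}
\newcommand{\set}[1]{\left\{{#1}\right\}}
\newcommand{\es}{\varnothing}
\newcommand{\ext}{\mathcal{E}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\wt}{\mathit{wt}}

\begin{document}

\title{Eliciting Priorities for Prioritised Default Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Prioritised default logic and its ASPIC$^+$ instantiation both start from a total order on the defaults. We ask how many pairwise questions about this order must be answered before the reasoning can be carried out, counting questions but not computation. For every finite theory with $n$ closed normal defaults, we give a deterministic procedure that finds the sequence of applied defaults, or the structure preference order of Young, Modgil and Rodrigues, with at most $(1+\varepsilon)\log_2N+O(n/\varepsilon)$ questions. Here $N$ is the number of values that this sequence or order can take, and $0<\varepsilon\leq1$. If no priorities are known beforehand and $\varepsilon$ is fixed, the procedure is optimal for each individual theory up to a constant factor. An extension with $k$ generating defaults can therefore be found with $O(n+k\log k)$ questions, which we show is optimal in the worst case. Procedures that see only which defaults are currently active can need $\Omega(n\log k)$ questions.
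\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Brewka's prioritised default logic (PDL) \cite{Brewka:94} builds an extension by repeatedly applying the most prioritised active default. For this to be well defined, the priorities are first extended to a total order, called a linearisation. Young, Modgil and Rodrigues \cite{Young:15} instantiate the ASPIC$^+$ framework \cite{Modgil:13} to PDL. They rearrange the linearisation into the \emph{structure preference order}, which ranks rules by their priority and by how early they can be used in an argument. Later work treats partial priorities \cite{Young:16} and relates PDL to the weakest link principle \cite{Liao:17,Pardo:25}. There, and in the complexity analysis of PDL \cite{Rintanen:98}, the priorities are part of the input.

However, somebody has to supply the priorities, and ranking $n$ defaults takes about $n\log n$ pairwise judgements. Two observations in \cite{Young:15} suggest that many of these judgements go unused. Firstly, the structure preference order overrides the priority of a rule until its antecedent can be derived. Secondly, only the generating defaults add anything to an extension, while the semi-active and blocked defaults do not. This raises the question that we answer in this note: \emph{how many questions of the form ``which of these two defaults has priority?'' are needed to find the structure preference order, the order in which PDL applies its defaults, or the extension?}

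The difficulty is that we cannot tell which defaults will be blocked until we know the priorities. Our results, all for finite theories of closed normal defaults, show that this costs only a constant number of questions per default.
\begin{enumerate}
\item Suppose that the sequence of applied defaults has $N$ possible values in a given theory. For $0<\varepsilon\leq1$, it can be found deterministically with $(1+\varepsilon)\log_2N+O(m/\varepsilon)$ questions, where $m\leq n$ bounds the number of defaults that ever face a competitor under one linearisation. If no priorities are known beforehand, then at least $\max(\log_2N,\,m/2)$ questions are needed, even with randomisation. This determines the cost for \emph{every} such theory up to an absolute constant factor. The same holds for the structure preference order (Theorems \ref{thm:main} and \ref{thm:optimal}).
\item An extension with $k$ generating defaults can be found with $O(n+k\log k)$ questions. This is optimal in the worst case over theories with $n$ defaults and at most $k$ generating defaults. When $n=o(k\log k)$, that worst case is $(1+o(1))\,k\log_2k$ (Theorems \ref{thm:ext_upper} and \ref{thm:ext_worst}).
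\item These bounds cannot be reached by keeping the active defaults in a priority queue. If $k$ divides $n$, any procedure that sees only the active defaults needs $\frac14n\log_2k$ questions in the worst case (Theorem \ref{thm:blind}). For $k=\sqrt n$ the gap is between $n\log n$ and $n$.
\end{enumerate}
We count only questions. Our procedure considers every possible course of the reasoning, so it is not computationally efficient.

The closest earlier results concern sorting. Fredman \cite{Fredman:76} sorts with $\log_2N+2n$ comparisons when the hidden order is one of $N$ known orders. In our problem all $n!$ orders may be possible, and only the number of outcomes is small. Berendsohn \cite{Berendsohn:25}, building on \cite{Haeupler:25}, uses heaps to sort optimally under antimatroid constraints, where an available element stays available until it is chosen. The structure preference order has this property, and his analysis adapts to give $O(n+\log N)$ for it, so our gain in that case is the leading constant. PDL does not have the property, because of blocking, and the third result shows that no choice of heap overcomes this. Goddard, Kenyon, King and Schulman \cite{Goddard:93} find the maxima of $n$ arbitrary subsets of an $n$-element set with $O(n)$ expected comparisons. Their algorithm is randomised and their subsets are fixed in advance, whereas each of our subsets depends on the previous maxima. Our proof combines biased insertion, as in \cite{Fredman:76}, with the multiplicative weights of Littlestone and Warmuth \cite{Littlestone:94}. The main new step is a way of making predictions under which the true outcome errs only $O(m)$ times.

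In Section \ref{sec:background}, we review PDL and its ASPIC$^+$ instantiation. In Section \ref{sec:problem}, we define the elicitation problem and show why priority queues fail. In Section \ref{sec:interview}, we present our procedure and prove the elicitation theorem. In Section \ref{sec:costs}, we apply it to extensions, justified arguments and the structure preference order. Section \ref{sec:conclusion} concludes. In Appendix \ref{app:hook}, we count the linearisations that share a structure preference order.

\section{Background}\label{sec:background}

Logarithms are to base $2$, with $0\log0:=0$ and $0^0:=1$. The constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. Set difference is written $X-Y$. The \emph{width} of a finite partial order is the size of its largest antichain. We will twice use the fact that $rs$ objects have at least $(r!)^s$ ordered partitions into $r$ blocks of size $s$. To see this, fix $s$ groups of $r$ objects, and distribute each group bijectively over the blocks.

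\subsection{Prioritised Default Logic}

We follow the presentation of \cite{Brewka:94} given in \cite[Section 2.3]{Young:15}. Formulae are first order sentences and $Th$ is deductive closure. A \emph{default} $d=\frac{\theta:\phi}{\phi}$ has antecedent $\theta$ and consequent $Cons(d):=\phi$. It is \emph{supernormal} iff $\theta=\top$. It is \emph{active} in a set $S$ of sentences iff $\theta\in S$, $\phi\notin S$ and $\neg\phi\notin S$.

A \emph{prioritised default theory} (PDT) $\ang{D,W,\prec}$ consists of a finite nonempty set $D$ of defaults, a consistent set $W$ of facts, and a strict partial order $\prec$ on $D$. Greater defaults are more prioritised, and we say that they are \emph{above} smaller ones. Throughout, $n:=|D|$. A \emph{linearisation} is a strict total order $\prec^+\:\supseteq\:\prec$ on $D$.

Given $\prec^+$, let $E_0:=Th(W)$. As long as some default is active in $E_{t-1}$, let $g_t$ be the $\prec^+$-greatest such default and put
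\begin{align}
E_t:=Th\pair{E_{t-1}\cup\set{Cons(g_t)}}\:.
\end{align}
This stops after some $k\leq n$ steps with a consistent set $E:=E_k$, the \emph{extension}. We call $(g_1,\ldots,g_k)$ the \emph{generating sequence} and $GD:=\set{g_1,\ldots,g_k}$ the set of \emph{generating defaults}. The \emph{non-blocked defaults} are
\begin{align}
NBD(E):=\set{\frac{\theta:\phi}{\phi}\in D\:\middle|\:\theta\in E,\:\neg\phi\notin E}\supseteq GD\:.
\end{align}
If all defaults are supernormal, the construction amounts to scanning $D$ from the top and adding each consequent that is consistent with what has been obtained so far.

\subsection{Arguments and the Structure Preference Order}

In the instantiation of \cite[Section 4.1]{Young:15}, arguments are finite derivations from the axioms $W$. They use strict rules, which we take to be all classically valid inferences, and a defeasible rule $\theta\Rightarrow\phi$ for each default $\frac{\theta:\phi}{\phi}$. We identify each default with its rule. An argument $A$ has a conclusion $Conc(A)$ and a set $DR(A)$ of defeasible rules. For $R\subseteq D$, $Args(R)$ is the set of arguments $A$ with $DR(A)\subseteq R$.

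An argument $A$ \emph{attacks} $B$ on a subargument $B'$ iff $B'$ ends in a defeasible rule and one of $Conc(A)$, $Conc(B')$ is the negation of the other. Given a strict partial order $<$ on $D$, the \emph{disjoint elitist order} makes $A$ \emph{weaker} than $B$ iff
\begin{align}\label{eq:deli}
\pair{\exists x\in DR(A)-DR(B)}\pair{\forall y\in DR(B)-DR(A)}\:x<y\:.
\end{align}
An attack by $A$ on $B'$ is a \emph{defeat} unless $A$ is weaker than $B'$. Following \cite{Dung:95}, a set of arguments \emph{defends} $A$ iff it defeats every defeater of $A$. A set with no internal defeats is \emph{complete} iff it consists of exactly the arguments that it defends, and \emph{stable} iff it defeats every argument outside it.

The \emph{structure preference (SP) order} \cite[Section 4.2.3]{Young:15} is obtained from $\prec^+$ as follows. Let $a_t$ be the $\prec^+$-greatest rule outside $\set{a_1,\ldots,a_{t-1}}$ whose antecedent is concluded by an argument in $Args(\set{a_1,\ldots,a_{t-1}})$, and stop when there is none.\footnote{By induction on arguments, the rules that are never listed occur in no argument, so they need not be ranked.} Earlier rules are more preferred, and we identify the SP order with the sequence $(a_1,a_2,\ldots)$.

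The SP order and the generating sequence can rank the generating defaults differently, so we will treat them as separate targets.

\begin{eg}\label{eg:five}
The following theory is from \cite[Section 4.2.2]{Young:15}. Let $W=\es$ and
\begin{align*}
d_1:=\frac{\top:p_1}{p_1},\:d_2:=\frac{p_1:p_2}{p_2},\:d_3:=\frac{\top:p_3}{p_3},\:d_4:=\frac{p_3:p_4}{p_4},\:d_5:=\frac{p_1:\neg(p_2\wedge p_4)}{\neg(p_2\wedge p_4)}\:,
\end{align*}
with $d_1\prec^+d_4\prec^+d_3\prec^+d_2\prec^+d_5$. The generating sequence is $(d_3,d_4,d_1,d_5)$ and the SP order is $(d_3,d_4,d_1,d_5,d_2)$.

Now add $d_0:=\frac{\top:\bot}{\bot}$ with top priority. It is never active, so the generating sequence is unchanged. But $Args(\set{d_0})$ concludes everything, so the SP order becomes $(d_0,d_5,d_2,d_3,d_4,d_1)$.\footnote{In this enlarged theory, every argument for $\neg p_2$ in $Args(NBD(E))$ uses exactly $d_1,d_3,d_4,d_5$. Under the SP order it is weaker than the argument for $p_2$ that uses $d_1,d_2$. Hence $Args(NBD(E))$ is not stable, and the representation theorem of \cite{Young:15} needs a further hypothesis. We do not use that theorem; see Lemma \ref{lem:args} instead.}
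\end{eg}

\section{The Elicitation Problem}\label{sec:problem}

From now on the PDT $\ang{D,W,\prec}$ is known and its linearisation $\prec^+$ is hidden. The case $\prec\:=\es$ is the one where no priorities are known beforehand.

\subsection{Selection Schemes}

Both constructions in Section \ref{sec:background} repeatedly choose the greatest member of a set of available defaults. We isolate the two properties that we need.

\begin{defn}\label{def:scheme}
Let $Av$ map finite sequences of defaults to subsets of $D$. For a sequence $\sigma=(g_1,\ldots,g_k)$ and $1\leq t\leq k+1$, the defaults in $S^\sigma_t:=Av(g_1,\ldots,g_{t-1})$ are \emph{available in round $t$}. We call $Av$ a \emph{selection scheme} iff, whenever $g_t\in S_t^\sigma$ for all $t\leq k$, the following hold for all $t\leq k$:
\begin{itemize}
\item[(S1)] $g_t\notin S^\sigma_{t+1}$;
\item[(S2)] no member of $S^\sigma_t-S^\sigma_{t+1}$ is available in a later round.
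\end{itemize}
The \emph{run} of a linearisation $\prec^+$ is obtained by choosing the $\prec^+$-greatest available default in each round until none is available. A default is \emph{contested} in a run $\sigma$ iff it belongs to some $S_t^\sigma$ with $|S_t^\sigma|\geq2$, and $m(\sigma)$ is the number of such defaults.
\end{defn}

\noindent By (S1) and (S2), a run has distinct entries. Given a scheme, $N$ will denote the number of distinct runs of linearisations of $\prec$, and $m\leq n$ the largest value of $m(\sigma)$ among them.

\begin{lem}\label{lem:schemes}
For every PDT, there is a selection scheme whose runs are the generating sequences, and one whose runs are the SP orders.
\end{lem}
\begin{proof}
For the first, make a default available after $g_1,\ldots,g_t$ iff it is active in $Th(W\cup\set{Cons(g_1),\ldots,Cons(g_t)})$. (S1) is immediate. These sets of sentences grow with $t$, so an active default becomes inactive only when its consequent, or the negation of it, is derived. This is permanent, which gives (S2). For the second, make a rule available iff it is unlisted and its antecedent is concluded using listed rules. As $Args$ is monotonic, an available rule stops being available exactly when it is listed.
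\end{proof}

\subsection{Interviews}

\begin{defn}
A \emph{question} has the form ``is $x\prec^+y$?'' for distinct $x,y\in D$. A \emph{deterministic interview} for a function $F$ of the linearisation is a finite binary decision tree of questions that outputs $F(\prec^+)$ for every linearisation $\prec^+$ of $\prec$. A \emph{randomised interview} is a probability distribution over deterministic interviews for $F$. The \emph{cost} of an interview is the maximum, over all linearisations, of the (expected) number of questions asked.
\end{defn}

\noindent During an interview, $y$ is \emph{known to be above} $x$ iff this follows from the answers so far by transitivity.

Our lower bounds use two standard facts. Firstly, if every deterministic interview asks at least $c$ questions on average under some distribution of inputs, then by averaging, every randomised interview has cost at least $c$. Secondly, by Shannon's coding bound, the expected length of a prefix-free binary code is at least the entropy of the source. In particular, the expected number of questions is at least the entropy of any random variable determined by the leaf that is reached.

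\subsection{Failure of Priority Queues}

The obvious way to find the generating sequence is to keep the active defaults in a priority queue. Such a method is \emph{blind}, in the following sense. It is given only names for the defaults. In each round it is shown which defaults are active, asks some questions, and must announce the greatest of them before it is shown the next round. Trade-offs between deleting and finding the minimum in a priority queue are known \cite{Brodal:96}. We give a direct proof of the bound relevant here.

\begin{thm}\label{thm:blind}
Let $n=ks$ for positive integers $k$ and $s$. Consider the supernormal PDTs with $n$ defaults and $\prec\:=\es$ whose generating sequences all have length $k$. Any blind method that is always correct on these PDTs, even a randomised one, asks at least $\frac14n\log k$ questions in expectation on one of them under some linearisation.
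\end{thm}
\begin{proof}
Let the default named $x$ be $\frac{\top:p_x}{p_x}$, for $1\leq x\leq n$. Choose an ordered partition $(B_1,\ldots,B_k)$ of the names into blocks of size $s$, uniformly at random. Let $W$ consist of the sentences $\neg(p_x\wedge p_y)$ for distinct $x,y$ in the same block. Let $\prec^+$ place $B_1$ at the top, then $B_2$, and so on, with each block ordered by name. In round $t$ the active defaults are $B_t\cup\cdots\cup B_k$, and $g_t$ is the top of $B_t$. Fix a deterministic blind method.

By the time $g_t$ is announced, every other $x\in B_t$ must have lost a comparison with a member of $B_t$. Otherwise we could move $x$ to the top of $B_t$ without changing any answer or active set seen so far, and the announcement would be wrong. Call a question \emph{internal} iff both of its defaults lie in the same block. It follows that $B_t$ is the connected component of $g_t$ in the graph of internal questions asked so far.

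Record two bits for each question, namely its answer and whether it is internal. From this record we can simulate the method. All defaults are active in round $1$, and whenever some $g_t$ is announced we recover $B_t$, and hence the next active set. The simulation stops by itself after round $k$, so the records form a prefix-free code for the partition. Twice the expected number of questions is therefore at least $\log\pair{(k!)^s}\geq\frac12n\log k$.
\end{proof}

\subsection{Summary}

Generating sequences and SP orders are both runs of selection schemes. The theories in the last proof have only $k!\,s^k\leq n^k$ generating sequences each, yet blind methods spend $\Omega(n\log k)$ questions on them. An interview that comes close to $\log N$ must use what the theory says about future rounds.

\section{An Interview for Every Selection Scheme}\label{sec:interview}

Fix a PDT and a selection scheme. Let $\rho$ be the run of the hidden linearisation and write $S_t:=S_t^\rho$. For any run $\sigma$, the \emph{exit time} $e_\sigma(x)$ is the last round in which $x$ is available in $\sigma$, or $0$ if there is no such round.

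\subsection{Shields and Predictions}

Call $x\in S_t$ \emph{exposed} in round $t$ iff no member of $S_t$ is known to be above it. The greatest member of $S_t$ is always exposed, so the other defaults can be ignored for the moment. Some of them can be ignored for good.

\begin{defn}
In round $t$, a default $y\in S_t$ \emph{shields} $x$ iff $y$ is known to be above $x$ and $e_\rho(y)\geq e_\rho(x)$.
\end{defn}

\begin{lem}\label{lem:shield}
A default that has been shielded is never exposed again.
\end{lem}
\begin{proof}
Let $y$ shield $x$ in round $t$, and let $x\in S_{t'}$ with $t'\geq t$. Then $t\leq t'\leq e_\rho(x)\leq e_\rho(y)$. As $y$ is available in rounds $t$ and $e_\rho(y)$, (S2) gives $y\in S_{t'}$.
\end{proof}

This is the observation behind the usual algorithms for the maximum of a sliding window (cf.\ \cite{Gajewska:86}), where the exit times are known. Our exit times depend on $\rho$, so the interviewer cannot recognise a shield. We will instead let every run make predictions, in such a way that a wrong prediction by $\rho$ always exhibits a shield.

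The interviewer keeps a list $L=(y_1,\ldots,y_r)$ of available defaults, each known to be above the next. A default $x\notin L$ lies in \emph{gap} $i\in\set{0,\ldots,r}$ iff exactly $i$ members of $L$ are above it. The \emph{prediction} of a run $\sigma$ for $x$ is the gap
\begin{align}\label{eq:prediction}
i_\sigma:=\max\set{i\in\set{0,\ldots,r}\:\middle|\:e_\sigma(y_j)<e_\sigma(x)\text{ for all }1\leq j\leq i}\:.
\end{align}
Intuitively, each run guesses that the defaults that exit earlier have higher priority.

\subsection{Searching the List}

We locate $x$ by a biased binary search that is cut off after $\lambda$ questions. It uses the midpoint construction of Gilbert and Moore \cite{Gilbert:59}; see also \cite{Mehlhorn:77}.

\begin{lem}\label{lem:search}
Let $\pi_0,\ldots,\pi_r\geq0$ sum to $1$, let $\lambda\geq1$ be an integer, and let $x\notin L$. There is a deterministic procedure that asks $q\leq\lambda$ questions and returns gaps $\lo\leq\hi$ such that:
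\begin{enumerate}
\item if $\lo>0$ then $y_{\lo}$ is known to be above $x$, and if $\hi<r$ then $x$ is known to be above $y_{\hi+1}$;
\item $\lo=\hi$ or $q=\lambda$;
\item $\pi_{\lo}+\cdots+\pi_{\hi}\leq2^{2-q}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $z_i:=\pi_0+\cdots+\pi_{i-1}+\frac12\pi_i$, so $0\leq z_0\leq\cdots\leq z_r\leq1$. Start with $\lo:=0$ and $\hi:=r$. While $\lo<\hi$ and fewer than $\lambda$ questions have been asked, take the least $j$ with
\begin{align*}
\lo<j\leq\hi\quad\text{and}\quad z_{j-1}\leq\tfrac12\pair{z_{\lo}+z_{\hi}}\leq z_j\:,
\end{align*}
and ask whether $x\prec^+y_j$. If so, set $\lo:=j$, and otherwise set $\hi:=j-1$. The first two properties are immediate, and so is the third if $q=0$.

Each question at least halves $z_{\hi}-z_{\lo}$. If $q\geq1$, then just before the last question we have $\lo<\hi$ and $z_{\hi}-z_{\lo}\leq2^{1-q}$. At that point $\pi_{\lo}+\cdots+\pi_{\hi}\leq2(z_{\hi}-z_{\lo})\leq2^{2-q}$, and the last question cannot increase this sum.
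\end{proof}

\subsection{The Elicitation Theorem}

Algorithm \ref{alg:elicit} gives each run a weight and biases each search towards the weighted predictions. Runs that predict wrongly are \emph{penalised}. They cannot be discarded, because $\rho$ may be among them. The marks stop one shielded member of $L$ from causing $\rho$ to be penalised repeatedly. Ties in Line \ref{line:while} are broken in any fixed way.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Function{Elicit}{$Av,\:\mu,\:\lambda$}
\State $\wt(\sigma)\gets\mu(\sigma)$ for every run $\sigma$; \ $L\gets()$; \ $t\gets1$; \ $S\gets Av()$
\While{$S\neq\es$}
  \State delete from $L$ all defaults that are not in $S$\label{line:delete}
  \If{$|S|=1$}
    \State $g_t\gets$ the member of $S$
  \Else
    \While{some $x\in S$ is exposed and not in $L=(y_1,\ldots,y_r)$}\label{line:while}
      \State compute the prediction $i_\sigma$ of every run $\sigma$ for $x$\label{line:start}
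      \State $\pi_i\gets\sum_{\sigma:\,i_\sigma=i}\wt(\sigma)\,/\sum_\sigma\wt(\sigma)$ for $0\leq i\leq r$
      \State obtain $\lo$ and $\hi$ from Lemma \ref{lem:search}
      \State multiply $\wt(\sigma)$ by $2^{-\lambda}$ whenever $i_\sigma<\lo$ or $i_\sigma>\hi$
      \State \textbf{if} $\hi<r$ \textbf{then} give $y_{\hi+1}$ a mark
      \State \textbf{if} $\lo=\hi$ \textbf{then} insert $x$ into $L$ at gap $\lo$, with no marks
      \State expel from $L$ any default that has two marks\label{line:end}
    \EndWhile
    \State $g_t\gets$ the first member of $L$
  \EndIf
  \State $S\gets Av(g_1,\ldots,g_t)$; \ $t\gets t+1$
\EndWhile
\State \Return $(g_1,\ldots,g_{t-1})$
\EndFunction
\end{algorithmic}
\caption{Eliciting the Run of a Selection Scheme}
\label{alg:elicit}
\end{algorithm}

\begin{thm}\label{thm:main}
Let a PDT and a selection scheme be given. Let $\mu$ be a strictly positive probability distribution on the runs and let $\lambda\geq12$ be an integer. For every linearisation, Algorithm \ref{alg:elicit} returns its run $\rho$ after at most
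\begin{align}\label{eq:main}
\pair{1+\frac{12}{\lambda}}\log\frac1{\mu(\rho)}+7\lambda\,m(\rho)
\end{align}
questions.
\end{thm}
\begin{proof}
We call one execution of Lines \ref{line:start}--\ref{line:end} an \emph{attempt on $x$}, and say that it \emph{fails} iff it ends with $\lo<\hi$. We first show that each completed round is correct. We then bound the numbers of attempts and penalties, and compare the weight of $\rho$ with the total weight.

\medskip\noindent\textit{1. Completed rounds are correct:}

\medskip\noindent Suppose that the first $t-1$ rounds were correct, so $S=S_t$. After Line \ref{line:delete}, $L$ is contained in $S_t$. Each member of $L$ is known to be above the next, because this is preserved by removals and, by Lemma \ref{lem:search}(1), by insertions. The case $|S_t|=1$ is trivial. Otherwise, the greatest member of $S_t$ is exposed, so it is in $L$ if the inner loop ends, and it is then the first member of $L$.

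Now consider the execution up to the end of any attempt. Suppose that there have been $\alpha$ attempts, $F$ failures, $X$ expulsions and $Q$ questions. Attempts are made only on defaults contested in $\rho$, and so only these defaults ever enter $L$.

\medskip\noindent\textit{2. There are few attempts:}

\medskip\noindent Take an attempt on $x$ that is not the first attempt on $x$. The previous attempt on $x$ either failed or inserted $x$ into $L$. In the second case $x$ has since left $L$. It must have been expelled, because by (S2) a default deleted in Line \ref{line:delete} is never available again. Hence $\alpha\leq m(\rho)+F+X$.

A failed attempt asks $\lambda$ questions, so $F\leq Q/\lambda$. An attempt gives at most one mark and an expulsion uses up two, so $X\leq\alpha/2$. Therefore,
\begin{align}\label{eq:attempts}
\alpha\leq2m(\rho)+2Q/\lambda\:.
\end{align}

\noindent\textit{3. The run $\rho$ is penalised at most $3m(\rho)$ times:}

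\medskip\noindent Suppose that $\rho$ is penalised in an attempt on $x$, and let $i:=i_\rho$. There are two cases.

\medskip\noindent\textit{3.1 The case of $i<\lo$:} Here $i<r$, and $e_\rho(y_{i+1})\geq e_\rho(x)$ by the maximality in Equation \ref{eq:prediction}. The default $y_{i+1}$ is equal to or known to be above $y_{\lo}$, which is now known to be above $x$. So $y_{i+1}$ shields $x$. By Lemma \ref{lem:shield}, this is the last attempt on $x$. This case therefore occurs at most $m(\rho)$ times.

\medskip\noindent\textit{3.2 The case of $i>\hi$:} Here $\hi+1\leq i\leq r$, so $y:=y_{\hi+1}$ satisfies $e_\rho(y)<e_\rho(x)$. As $x$ is available and now known to be above $y$, it shields $y$. Further, $y$ receives a mark. By Lemma \ref{lem:shield} there is no later attempt on $y$, so once $y$ leaves $L$ it never returns. It leaves no later than its second mark. This case therefore occurs at most twice for each $y$, and at most $2m(\rho)$ times in all.

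\medskip\noindent\textit{4. Comparing the weights:}

\medskip\noindent Consider an attempt that asks $q\leq\lambda$ questions. By Lemma \ref{lem:search}(3), the runs that escape the penalty carry at most a fraction $2^{2-q}$ of the total weight. So the total weight is multiplied by at most $2^{2-q}+2^{-\lambda}\leq2^{3-q}$. It is initially $1$, so Step 3 gives
\begin{align}
\mu(\rho)\,2^{-3\lambda m(\rho)}\leq\wt(\rho)\leq\sum_\sigma\wt(\sigma)\leq2^{3\alpha-Q}\:.
\end{align}
Taking logarithms and using Equation \ref{eq:attempts},
\begin{align}
\pair{1-\frac6\lambda}Q\leq\log\frac1{\mu(\rho)}+(3\lambda+6)\,m(\rho)\:.
\end{align}
For $\lambda\geq12$ we have $(1-6/\lambda)^{-1}\leq1+12/\lambda\leq2$ and $2(3\lambda+6)\leq7\lambda$. Hence $Q$ is at most the quantity in Equation \ref{eq:main}. By Equation \ref{eq:attempts}, $\alpha$ is bounded as well. So every inner loop ends, and by Step 1 the algorithm returns $\rho$.
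\end{proof}

\noindent For $0<\varepsilon\leq1$, the uniform $\mu$ and $\lambda:=\lceil12/\varepsilon\rceil$ give the bound $(1+\varepsilon)\log N+O(m/\varepsilon)$ stated in Section \ref{sec:intro}.

\subsection{Optimality for Each Theory}

\begin{thm}\label{thm:optimal}
Let a PDT and a selection scheme be given, with $N$ runs and with $m$ the largest number of contested defaults in a run.
\begin{enumerate}
\item Some deterministic interview for the run has cost at most
\begin{align}
\log N+19\sqrt{m\log N}+91m\:.
\end{align}
\item Every interview for the run, even a randomised one, has cost at least $\log N$. If $\prec\:=\es$, it also has cost at least $m/2$.
\end{enumerate}
In particular, if $\prec\:=\es$ then the optimal cost is $\Theta(m+\log N)$.
\end{thm}
\begin{proof}
If $m=0$, Algorithm \ref{alg:elicit} asks nothing. Otherwise, the first statement follows from Theorem \ref{thm:main} with the uniform $\mu$ and $\lambda:=12+\lceil\sqrt{(\log N)/m}\,\rceil$.

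For the second statement, choose one linearisation for each run. Under the uniform distribution on these, the output has entropy $\log N$, which gives the first bound.

Now let $\prec\:=\es$, and fix a linearisation whose run $\sigma=(g_1,\ldots,g_k)$ has $m(\sigma)=m$. Suppose that on this input a deterministic interview never asks about some $x\in S_t^\sigma$, where $|S_t^\sigma|\geq2$. Move $x$ to the bottom of the order if $x=g_t$, and to the top otherwise. No answer changes, so the output is still $\sigma$. But $g_t$ is no longer the greatest member of $S_t^\sigma$, so $\sigma$ is no longer the run, a contradiction. Every deterministic interview therefore asks about all $m$ contested defaults on this input, which takes at least $m/2$ questions.
\end{proof}

\subsection{Summary}

By Lemma \ref{lem:schemes} (page \pageref{lem:schemes}), these theorems apply to both the generating sequence and the SP order. When no priorities are known beforehand, Algorithm \ref{alg:elicit} with uniform $\mu$ and $\lambda=12$ is within an absolute constant factor of the best randomised interview designed for the theory at hand. With or without known priorities, the optimal cost is $(1+o(1))\log N$ along any family of theories with $m=o(\log N)$.

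\section{The Cost of Extensions and Argument Preferences}\label{sec:costs}

\subsection{Extensions}

We first show that an interview need only pay for sorting the generating defaults. It does not have to know in advance which defaults these are, or how many there are.

\begin{thm}\label{thm:ext_upper}
Let $\ang{D,W,\prec}$ be a PDT where $\prec$ has width $w$, and let $0<\varepsilon\leq1$. There is a deterministic interview that finds the generating sequence, and hence the extension, with at most
\begin{align}
(1+\varepsilon)\,k\log\min(k,w)+O(n/\varepsilon)
\end{align}
questions, where $k$ is the number of generating defaults under the hidden linearisation.
\end{thm}
\begin{proof}
A generating sequence is determined by the set $GD$ and the restriction of $\prec^+$ to $GD$, because $g_t$ is the greatest member of $GD$ that is active in $E_{t-1}$. Fix a set $G\subseteq D$ of size $j$. There are at most $j!\leq j^j$ restrictions of linearisations to $G$. There are also at most $w^j$. Indeed, by Dilworth's theorem $D$ can be partitioned into $w$ chains, and a restriction is determined by naming the chain of each of its elements from the top down.

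Give each generating sequence of length $j$ the score $\min(j,w)^{-j}$. The sequences with $GD=G$ have total score at most $1$, so all scores sum to at most $2^n$. Normalising the scores gives a distribution $\mu$ with $\log(1/\mu(\rho))\leq n+k\log\min(k,w)$. Now apply Theorem \ref{thm:main} (page \pageref{thm:main}) with $\lambda:=\lceil12/\varepsilon\rceil$.
\end{proof}

\begin{eg}
Suppose that $w$ agents pool disjoint sets of defaults, each agent having ranked its own, and that an arbiter decides priorities between different agents. If the sets have equal size, merging the rankings takes $\Omega(n\log w)$ decisions. By Theorem \ref{thm:ext_upper}, the joint extension can be found with $O(n+k\log w)$.
\end{eg}

An extension is determined by its set of generating defaults, so a PDT has at most $2^n$ extensions. One might therefore hope to find the extension with $O(n)$ questions, without finding the generating sequence. This is not possible, even for supernormal theories.

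\begin{thm}\label{thm:ext_worst}
Let $n\geq2$ and $1\leq k\leq n$. Among PDTs with $n$ defaults whose generating sequences have length at most $k$, let $C(n,k)$ be the largest optimal cost of an interview for the extension. Then
\begin{align}
C(n,k)=\Theta(n+k\log k)\:,
\end{align}
and $C(n,k)=(1+o(1))\,k\log k$ when $k\to\infty$ and $n=o(k\log k)$. This holds for both deterministic and randomised interviews. The lower bounds hold for propositional supernormal theories with $\prec\:=\es$.
\end{thm}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:ext_upper}, with $\varepsilon:=1$ and $\varepsilon:=\sqrt{n/(k\log k)}$ respectively. It remains to prove the lower bounds $n-1$ and $(1-o(1))\,k\log k$.

\medskip\noindent\textit{1. The bound $n-1$:}

\medskip\noindent Take $n$ defaults $\frac{\top:p_i}{p_i}$ and let $W$ say that at most one $p_i$ is true. Only the greatest default is applied, and the extension identifies it. Every other default must lose a comparison, or else it could be moved to the top without changing any answer. So $n-1$ questions are asked on every input.

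\medskip\noindent\textit{2. A theory for the second bound:}

\medskip\noindent For $k\geq2$, let $s:=\lceil\log k\rceil$ and $r:=\lfloor k/(s+1)\rfloor$. Let $\psi_j$ say that fewer than $js$ of the atoms $p_1,\ldots,p_{rs}$ are true. Take $W=\es$ and the defaults
\begin{align}
u_i:=\frac{\top:p_i}{p_i}\quad(1\leq i\leq rs)\:,\qquad v_j:=\frac{\top:\psi_j}{\psi_j}\quad(1\leq j\leq r)\:.
\end{align}
There are at most $k$ of these. Bring the total up to $n$ by adding supernormal defaults with inconsistent consequents, which are never active. We claim that the extension is $E^*:=Th(\set{p_1,\ldots,p_{rs}})$ iff
\begin{align}\label{eq:quota}
\text{for every $j$, at least $js$ of the $u_i$ are above $v_j$.}
\end{align}
Scan the defaults from the top. Until we meet a $v_j$ that violates Equation \ref{eq:quota}, each $u_i$ is applied and each $v_j$ is blocked. If we meet no such $v_j$, we obtain $E^*$. At the first such $v_j$, the atoms derived so far are consistent with $\psi_j$, so $\psi_j$ is in the extension. But $\neg\psi_j\in E^*$, which proves the claim.

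\medskip\noindent\textit{3. Counting leaves:}

\medskip\noindent Choose a uniformly random ordered partition $(U_1,\ldots,U_r)$ of the $u_i$ into blocks of size $s$. Order the defaults from the top as $U_1,v_1,\ldots,U_r,v_r$, with each block ordered by index and the added defaults last. The extension is $E^*$.

Consider the leaf reached by a deterministic interview, and let $K_j$ be the set of $u_i$ known to be above $v_j$ there. The answers have a linearisation in which the only defaults above $v_j$ are those known to be above it: list these first, then $v_j$, then the rest. It reaches the same leaf, so its extension is $E^*$, and $|K_j|\geq js$ by Equation \ref{eq:quota}. As $K_j\subseteq U_1\cup\cdots\cup U_j$, these two sets are equal. So the leaf determines the partition, and the expected number of questions is at least
\begin{align*}
s\log r!\geq rs\log(r/e)=(1-o(1))\,k\log k\:.
\end{align*}
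This is the second bound.
\end{proof}

\subsection{Justified Arguments}

The same answers suffice to build a defeat graph for the extension, with no further ranking of the rules. Defining defeats from PDL extensions is an idea of Pardo et al.\ \cite{Pardo:25}. We record a simple version for the disjoint elitist order.

\begin{lem}\label{lem:args}
Let $E$ be an extension of a PDT, with generating defaults $GD$. Put $x<y$ iff $x\notin GD$ and $y\in GD$, and define defeats using Equation \ref{eq:deli}. Then $\ext:=Args(NBD(E))$ is the only complete set, it is stable, and its set of conclusions is $E$.
\end{lem}
\begin{proof}
No default is active in $E$, so each default in $NBD(E)$ has its consequent in $E$. By induction on arguments, all conclusions of $\ext$ are in $E$. As $E$ is consistent, $\ext$ has no internal attacks. Conversely, by compactness and induction on $t$, each member of $E_t$ is concluded by an argument in $Args(GD)\subseteq\ext$.

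An argument outside $\ext$ uses a rule outside $GD$, so it is weaker than every member of $Args(GD)$. As $Args(GD)$ is closed under subarguments, its members have no defeaters.

Let $B\notin\ext$, and let $B'$ be a minimal subargument of $B$ outside $\ext$. Then $B'$ ends in a rule $\theta\Rightarrow\phi$ outside $NBD(E)$ with $\theta\in E$, so $\neg\phi\in E$. Take $A\in Args(GD)$ concluding $\neg\phi$. The set $DR(B')-DR(A)$ is nonempty and no rule of $A$ is below any rule, so $A$ is not weaker than $B'$. Thus $Args(GD)$ defeats every argument outside $\ext$. It follows that $\ext$ is stable and complete, and that $Args(GD)$ defends every member of $\ext$. Any complete set contains $Args(GD)$, so it contains $\ext$ and nothing else.
\end{proof}

\subsection{The Structure Preference Order}

Theorem \ref{thm:optimal} gives the cost of the SP order in terms of the number of SP orders. We can also say how much information each one carries. Let $\sigma=(a_1,\ldots,a_r)$ be an SP order, and let $b_j\leq j$ be the first round in which $a_j$ is available. Call an interval of rounds $[c,j]$ \emph{closed} iff $b_i\geq c$ for all $i\in[c,j]$. The \emph{hook length} $h_j(\sigma)$ is the number of rounds in the shortest nonempty closed interval that ends at $j$. It exists because $[1,j]$ is closed.

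\begin{lem}\label{lem:hook}
Exactly $n!/\prod_jh_j(\sigma)$ total orders on $D$ have the SP order $\sigma$.
\end{lem}
\begin{proof}
See Appendix \ref{app:hook}.
\end{proof}

\begin{eg}
(Example \ref{eg:five}, page \pageref{eg:five} continued) In the five-default theory, the rules of $(d_3,d_4,d_1,d_5,d_2)$ first become available in rounds $1,2,1,4,4$. The hook lengths are $1,1,3,1,2$, so $120/6=20$ total orders have this SP order. They are the orders with $d_1\prec^+d_3$, $d_1\prec^+d_4$ and $d_2\prec^+d_5$.
\end{eg}

\begin{cor}\label{cor:SP}
Let $\ang{D,W,\es}$ be a PDT, let $0<\varepsilon\leq1$, and put $I(\sigma):=\sum_j\log h_j(\sigma)$. Some deterministic interview finds the SP order $\sigma$ with at most $(1+\varepsilon)I(\sigma)+O(n/\varepsilon)$ questions. Under a uniformly random linearisation, the expected number of questions of any interview for the SP order is at least the expected value of $I(\sigma)$.
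\end{cor}
\begin{proof}
By Lemma \ref{lem:hook}, $\mu(\sigma):=2^{-I(\sigma)}$ is the distribution of the SP order of a uniformly random linearisation. The upper bound is Theorem \ref{thm:main} for this $\mu$. The lower bound holds because the expected value of $I(\sigma)$ is the entropy of $\mu$.
\end{proof}

\subsection{Summary}

An extension, together with a defeat graph that justifies exactly its members, can be found with $O(n+k\log k)$ questions, and this cannot be improved in general. The SP order can cost much more. In a supernormal theory it is the whole linearisation, so with no known priorities it costs at least $\log n!$ even if only one default is ever applied.

\section{Discussion and Conclusion}\label{sec:conclusion}

We have determined how much of the linearisation is needed to carry out the two constructions of \cite{Young:15}. For every finite theory with no known priorities, the generating sequence and the SP order each cost $\Theta(m+\log N)$ questions, for their respective $m$ and $N$ (Theorem \ref{thm:optimal}, page \pageref{thm:optimal}). The proof uses only (S1) and (S2). It therefore applies to any greedy procedure over a fixed hidden order in which a candidate, once chosen or ruled out, never returns.

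There are three limitations. Firstly, Algorithm \ref{alg:elicit} keeps a weight for every run, and in first order logic it needs an oracle for entailment. This is appropriate when the judgements of a person are the scarce resource, but it would be useful to know which fragments of PDL allow the same number of questions in polynomial time. By Theorem \ref{thm:blind}, an algorithm for supernormal theories must look beyond the currently active defaults.

Secondly, our bound for the extension alone is optimal in the worst case, but not for each theory. If no defaults conflict, the extension needs no questions, although there may be many generating sequences. A bound for each theory would include the comparison complexity of optimal spanning trees \cite{Pettie:02}, as one can take a supernormal default for each edge of a graph and let $W$ forbid cycles.

Lastly, we do not know whether the term $\sqrt{m\log N}$ in Theorem \ref{thm:optimal} is necessary. Removing it would give $\log N+O(n)$ questions for every selection scheme, which is the form of Fredman's bound for sorting.

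\appendix

\section{Counting the Orders Behind a Structure Preference Order}\label{app:hook}

Here we prove Lemma \ref{lem:hook} (page \pageref{lem:hook}). The first step shows that the orders in question are the linear extensions of a forest. The second is the usual proof of Knuth's hook length formula for forests.

\begin{proof}[Proof of Lemma \ref{lem:hook}]
Write $h_j:=h_j(\sigma)$ and $c_j:=j-h_j+1$, so $[c_j,j]$ is the shortest closed interval ending at $j$. An available rule stays available until it is listed, and the construction stops only when no rule is available. Hence $S^\sigma_t=\set{a_j\mid b_j\leq t\leq j}$, and a total order $\prec^+$ has SP order $\sigma$ iff
\begin{align}\label{eq:fibre}
a_j\prec^+a_t\quad\text{whenever}\quad b_j\leq t<j\:.
\end{align}
Let $V_j$ be the condition that $a_j$ is the $\prec^+$-least of $a_{c_j},\ldots,a_j$.

\medskip\noindent\textit{1. Equation \ref{eq:fibre} holds iff every $V_j$ holds:}

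\medskip\noindent The conditions $V_j$ imply Equation \ref{eq:fibre} because $c_j\leq b_j$. Conversely, assume Equation \ref{eq:fibre} and fix $j$. We show $a_j\prec^+a_t$ by downward induction on $t=j-1,\ldots,c_j$. The interval $[t+1,j]$ is shorter than $[c_j,j]$, so it is not closed, and some $i\in[t+1,j]$ has $b_i\leq t$. Then $a_i\prec^+a_t$. Either $i=j$, or $a_j\prec^+a_i$ by induction. In both cases $a_j\prec^+a_t$.

\medskip\noindent\textit{2. The probability that every $V_j$ holds:}

\medskip\noindent Let $\prec^+$ be a uniformly random total order on $D$. If $c_j\leq i<j$, then $[c_j,i]$ is closed, so $c_i\geq c_j$. Hence $V_1,\ldots,V_{j-1}$ depend only on the order within $\set{a_1,\ldots,a_{c_j-1}}$ and the order within $\set{a_{c_j},\ldots,a_{j-1}}$. Given these two orders, $a_j$ is equally likely to take each of the $h_j$ positions relative to the second set. So $V_j$ has probability $1/h_j$ given $V_1,\ldots,V_{j-1}$, and Equation \ref{eq:fibre} holds with probability $1/\prod_jh_j$.
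\end{proof}

\end{document}
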